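# A Smoothness Threshold for Interpolation with Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Duchi showed that smooth, non-negative, convex interpolation problems with $\kappa$-growth can be solved at rate $\tilde O(n^{-\kappa/(\kappa-2)})$, and asked whether this is optimal. We show that the answer depends on the Hölder order $\nu$ to which the sample losses are smooth. We study dimension-free expected error when growth holds in a neighborhood of the unconstrained minimizers. If $\nu\le\kappa$, no estimator improves their exponent. If $\nu>\kappa$, the minimax error is exponentially small in $n$, but gradient methods must reuse samples to benefit.

For even $\kappa\ge4$ and $\nu>\kappa$, we determine the trade-off. With $K$ gradients per sample, where $K\le 2^{cn}$, the optimal rate is $n^{-\kappa/(\kappa-2)}K^{-4/(\kappa-2)}$. With $O(n)$ gradients in total, it is $n^{-(\kappa+2)/(\kappa-2)}$. The lower bounds hold for all randomized first-order methods in high dimension, even when the losses are polynomials on the domain. Our method adapts to the optimal value $f^\star\le1$, and its dependence on $f^\star$ is optimal up to a logarithmic factor.

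## 1. Introduction

We consider minimizing
$$f(x)=\mathbb E[F(x;S)] \tag{1}$$
from $n$ independent samples, where each $F(\cdot;s):\mathbb R^d\to\mathbb R_+$ is convex. Write $\mathcal X^\star=\operatorname{argmin}_{\mathbb R^d}f$ and $f^\star=\min f$. The problem *interpolates* if $f^\star=0$. For losses with Lipschitz gradients and objectives with $\kappa$-growth, $\kappa>2$, Cheng and Duchi [6] obtain the high-probability rate
$$\tilde O\Big(n^{-\frac{\kappa}{\kappa-2}}+(f^\star/n)^{\frac{\kappa}{2\kappa-2}}\Big) \tag{2}$$
with their method ADASTAR-G. They leave the optimality of the first term open.

Their motivating example uses the loss $(1-t)_+^\gamma$. This loss is smooth only to order $\gamma$, and the resulting growth exponent is larger than $\gamma$. That ordering turns out to decide whether (2) can be improved, so we keep track of both quantities.

**Definition 1 ($\nu$-smoothness)** *Let $\nu\ge2$ and $k=\lceil\nu\rceil-1$. A function $h$ is $\nu$-smooth if every restriction $\phi(t)=h(x+tu)$ with $\|u\|=1$ is $k$ times differentiable and satisfies*
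$$|\phi^{(j)}|\le1\quad(2\le j\le k),\qquad|\phi^{(k)}(t)-\phi^{(k)}(t')|\le|t-t'|^{\nu-k}.$$

A convex $\nu$-smooth function has a 1-Lipschitz gradient. If $h$ is $\nu$-smooth and $2\le\nu'<\nu$, then $h/2$ is $\nu'$-smooth. The constant 1 is a normalization of the losses.

**Definition 2 (Problem class)** *The class $\mathcal P(\kappa,\nu,\lambda)$ consists of the problems (1), in any dimension, such that every loss is convex, non-negative and $\nu$-smooth, $\mathcal X^\star$ meets the unit ball, $f^\star\le1$, and*
$$f(x)-f^\star\ge\frac\lambda\kappa\operatorname{dist}(x,\mathcal X^\star)^\kappa\quad\text{whenever }\operatorname{dist}(x,\mathcal X^\star)\le3.$$

We take the domain $\mathcal X$ to be the ball of radius 2. Minimizers need not be unique. Unlike [6], we require growth in a full neighborhood of the unconstrained minimizers, so our upper bounds do not cover solutions created by an active constraint. Our upper bounds are in expectation.

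### 1.1. Our contributions

1. We locate a threshold at $\nu=\kappa$. At or below it, the exponent in (2) is optimal for every estimator. Above it, growth of $f$ forces growth of the averaged Moreau envelopes of the losses (Section 2).

2. For even $\kappa\ge4$ and $\nu>\kappa$, we give a sample-reusing method, ENCORE, that improves on (2) at and near interpolation. It is not told $f^\star$ (Section 3).

3. In the same setting, we prove a matching lower bound in terms of the number of samples, the number of gradients per sample, and the total number of gradients. We also determine the cost of $f^\star>0$ up to a logarithm (Section 4).

For even $\kappa\ge4$, sufficiently small $\lambda$ and large $n$, the minimax expected errors on interpolation problems have the following orders.

| Access to the $n$ samples | $\nu\le\kappa$ | $\nu>\kappa$ |
|---|---|---|
| One gradient per sample | $n^{-\frac\kappa{\kappa-2}}$ | $n^{-\frac\kappa{\kappa-2}}$ |
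| $O(n)$ gradients in total | $n^{-\frac\kappa{\kappa-2}}$ | $n^{-\frac{\kappa+2}{\kappa-2}}$ |
| $K\le2^{cn}$ gradients per sample | $n^{-\frac\kappa{\kappa-2}}$ | $n^{-\frac\kappa{\kappa-2}}K^{-\frac4{\kappa-2}}$ |
| Unrestricted | $n^{-\frac\kappa{\kappa-2}}$ | $e^{-\Theta(n)}$ |

Under quartic growth and $\nu>4$, for example, reallocating the same gradient budget improves $n^{-2}$ to $n^{-3}$.

### 1.2. Related Work

Juditsky and Nesterov [10] and Ramdas and Singh [13] study the rate $n^{-\kappa/(2\kappa-2)}$ for noisy problems with growth. Srebro et al. [14] give fast rates for smooth non-negative losses.

Asi and Duchi [2] and Chadha et al. [5] prove linear convergence under interpolation by assuming a stochastic growth condition with exponent at most 2. Patrascu [12] analyzes proximal methods under quadratic growth of the averaged Moreau envelope. Our Proposition 4 has a similar form to these assumptions, but it allows larger exponents and is derived from growth of $f$. Hiding information in a rare sample, as our lower bounds do, is a standard device.

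Davis, Drusvyatskiy and Jiang [9] and Davis and Drusvyatskiy [8] obtain nearly linear local convergence under quartic growth for deterministic problems. Their constants depend on the individual function, whereas our rates are uniform over a class. Agarwal et al. [1] analyze sample reuse without growth, where it improves the optimization term and leaves the statistical term unchanged.

Carmon and Duchi [4] and Berg Thomsen and Doikov [3] prove lower bounds for a single quadratic plus a power of the norm. We borrow this form for our losses. The new ingredient is a tensor product construction that prevents different samples from helping one another. To handle randomized methods, we adapt the block Krylov idea of Chewi et al. [7].

**Notation** Norms are Euclidean, $h'$ is the gradient of $h$, and $\Pi_{\mathcal X}$ is projection onto $\mathcal X$. The constants $c,C$ and those hidden by $\lesssim$ depend only on $(\kappa,\nu,\lambda)$. "Sufficiently small $\lambda$" means $\lambda\le\lambda_0(\kappa,\nu)$.

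## 2. Locating the Smoothness Threshold

With limited smoothness, almost every loss can be flat on a short interval and still grow outside it. Only rare samples then locate the minimizer within the interval. A two-point argument, given in Appendix D, makes this precise.

**Theorem 3** *Let $\kappa>2$, $2\le\nu\le\kappa$, and let $\lambda$ be sufficiently small. For any estimator $\hat x$ based on $n$ samples, there is a one-dimensional interpolation problem in $\mathcal P(\kappa,\nu,\lambda)$ on which $f(\hat x)\gtrsim n^{-\kappa/(\kappa-2)}$ with probability at least $1/4$.*

When $\nu>\kappa$, this construction is impossible. A loss that vanishes on a short segment is at most of order $R^\nu$ at distance $R$ along the same line. This is too small to supply the required growth $R^\kappa$. The next result, proved in Appendix A, is a quantitative and dimension-free version of this observation.

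**Proposition 4** *Let $\nu>\kappa>2$ and $q=2\lfloor\kappa/2\rfloor$. Consider a problem in $\mathcal P(\kappa,\nu,\lambda)$ and a point $x$ with $r=\operatorname{dist}(x,\mathcal X^\star)\le3$. Then*

*(a) $f(x)-f^\star\ge c\,r^q$;*

*(b) for every $\eta>0$ and every random vector $Y$, which may depend on $S$,*
$$\mathbb E\big[\eta F(Y;S)+\|Y-x\|^2\big]\ge c\min\{\eta r^q,r^2\}-\eta f^\star.$$

By (a), only even growth exponents matter above the threshold. If $\kappa<4$, the problem has quadratic growth, and SGD converges linearly under interpolation [5]. Otherwise we may replace $\kappa$ by $q$. We therefore take $\kappa\ge4$ even in Sections 3 and 4.

## 3. Reusing Samples above the Threshold

Under interpolation, Proposition 4(b) implies that a proximal step with a large parameter $\eta$ removes a constant fraction of the squared distance to $\mathcal X^\star$. We imitate such a step, with $\eta=k^2$, by taking $k$ accelerated gradient steps [15] on one sample.

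Large values of $k$ also amplify noise. ENCORE therefore raises $k$ to its maximum and then lowers it again, which removes the need to know $f^\star$. It finishes with epochs of averaged SGD.

---

**Algorithm 1: ENCORE**

**Data:** integers $n\ge2$ and $m\le n$; a power of two $K$

Set $x\leftarrow0$, $\ b\leftarrow\min\{m,\lfloor n/\log_2(2K)\rfloor\}$, $\ J\leftarrow\lceil\log_2n\rceil$.

1. **For** $k=1,2,4,\dots,K/2,K,K/2,\dots,2,1$: repeat $x\leftarrow\text{REUSE}(x,S,k)$ with a fresh sample each time, $m$ times if $k=K$ and $b$ times otherwise.
2. **For** $j=0,\dots,J$: run projected SGD on $\mathcal X$ from $x$ with step size $\alpha_j=2^{-j-1}$, for $n$ steps if $j=0$ and $\lceil n/J\rceil$ steps otherwise. Replace $x$ by the average of the points at which gradients were taken.

**Return** $\hat x=x$.

---

**Algorithm 2: REUSE$(x,s,k)$**

Set $y_0=v_0=x$. **For** $j=1,\dots,k$:
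$$w_j=\tfrac{j-1}{j+1}y_{j-1}+\tfrac2{j+1}v_{j-1},\qquad v_j=v_{j-1}-\tfrac j2F'(w_j;s),\qquad y_j=\tfrac{j-1}{j+1}y_{j-1}+\tfrac2{j+1}v_j.$$
**Return** $x^+=\Pi_{\mathcal X}\big((x+y_k+v_k)/3\big)$.

---

ENCORE uses at most $6n$ samples, at most $K$ gradients of each, and at most $3mK+3n$ gradients in total. Averaging three points in REUSE produces exactly the quantity that Proposition 4(b) controls.

**Lemma 5** *If $F(\cdot;s)$ is convex and non-negative with 1-Lipschitz gradient, then for all $z\in\mathcal X$,*
$$\|x^+-z\|^2\le\|x-z\|^2+k^2F(z;s)-\tfrac19\big(k^2F(y_k;s)+\|y_k-x\|^2\big).$$

Iterating this inequality gives our upper bound. Both proofs are in Appendix B.

**Theorem 6** *Let $\kappa\ge4$ be even and $\nu>\kappa$. There is an integer $C_\star=C_\star(\kappa,\nu,\lambda)$ such that, if $m\ge C_\star$ and $n\ge C_\star\log_2(2K)$, then on every problem in $\mathcal P(\kappa,\nu,\lambda)$,*
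$$\mathbb Ef(\hat x)-f^\star\lesssim\frac{(mK^2)^{-\frac2{\kappa-2}}}{n}+\frac{(f^\star)^{2/\kappa}}n+\Big(\frac{f^\star\log n}n\Big)^{\frac\kappa{2\kappa-2}}.$$
*For $K=1$, the bound holds for all $\kappa>2$ and $\nu\ge2$.*

Three parameter choices give the upper bounds in the table when $f^\star=0$.

- With $m=n$, the error is $O(n^{-\kappa/(\kappa-2)}K^{-4/(\kappa-2)})$.
- With $m=C_\star$ and $K\asymp n$, the method takes $O(n)$ gradients and has error $O(n^{-(\kappa+2)/(\kappa-2)})$. Choosing $m\asymp\log n$ and $K\asymp n/\log n$ avoids knowing $C_\star$, at a logarithmic cost for large $n$.
- With $m=n$ and $\log_2K=\lfloor n/C_\star\rfloor-1$, the error is $O(e^{-cn})$.

No estimator does better than $e^{-O(n)}$. To see this, let the loss be zero with probability $1/2$ and $\frac12(x\mp1)^2$ otherwise. With probability $2^{-n}$, the data say nothing about the sign.

## 4. Limits of Sample Reuse

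An *$(n,K,T)$-method* is a randomized algorithm that draws $n$ samples and accesses them only by querying $F(x;S_i)$ or $F'(x;S_i)$. Queries may be made anywhere in $\mathbb R^d$ and in any order. The method takes at most $K$ gradients of each sample and at most $T$ gradients overall. It may make any number of value queries, provided this number is bounded independently of $d$.

**Theorem 7** *Let $\kappa\ge4$ be even, $\nu\ge2$, $1\le K\le T$, and let $\lambda$ be sufficiently small. For every $(n,K,T)$-method there is an interpolation problem in $\mathcal P(\kappa,\nu,\lambda)$ on which, with probability at least $1/2$,*
$$f(\hat x)\gtrsim\frac{(KT)^{-\frac2{\kappa-2}}}n.$$
*Its losses are infinitely differentiable and agree on $\mathcal X$ with polynomials of degree at most $\kappa$.*

The proof is in Appendix C and uses a dimension that is very large in terms of the budgets. When $mK\ge n$, ENCORE is a $(6n,K,6mK)$-method, so the first term of Theorem 6 is optimal up to constants.

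ADASTAR-G takes one gradient and one value of each sample. By the case $K=1$, no amount of smoothness lets such a method improve the exponent in (2).

The other two terms of Theorem 6 are statistical, as we show in Appendix D.

**Theorem 8** *Let $\kappa\ge4$ be even, $\nu\ge2$, $\varphi\in(0,1]$, and let $\lambda$ be sufficiently small. For any estimator based on $n$ samples, there is a one-dimensional problem in $\mathcal P(\kappa,\nu,\lambda)$ with $f^\star\le\varphi$ on which, with probability at least $1/4$,*
$$f(\hat x)-f^\star\gtrsim\frac{\varphi^{2/\kappa}}n+\Big(\frac\varphi n\Big)^{\frac\kappa{2\kappa-2}}.$$

Thus, for even $\kappa\ge4$, the bound (2) can be improved by more than logarithms only if $\nu>\kappa$, samples are reused, and $f^\star\ll n^{-\kappa/(\kappa-2)}$. In that regime the cost of imperfect interpolation is $(f^\star)^{2/\kappa}/n$, up to a logarithm.

## References

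[1] N. Agarwal, R. Anil, T. Koren, K. Talwar, and C. Zhang. Stochastic optimization with laggard data pipelines. In *NeurIPS*, 2020.

[2] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3), 2019.

[3] D. Berg Thomsen and N. Doikov. Complexity of minimizing regularized convex quadratic functions. arXiv:2404.17543, 2024.

[4] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018.

[5] K. Chadha, G. Cheng, and J. C. Duchi. Accelerated, optimal, and parallel: Some results on model-based stochastic optimization. In *ICML*, 2022.

[6] G. Cheng and J. Duchi. AdaStar: A method for adapting to interpolation. In *OPT Workshop*, 2022.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

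[8] D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[10] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4(1), 2014.

[11] Y. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Mathematical Programming*, 112, 2008.

[12] A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for convex optimization problems. arXiv:1901.08663, 2019.

[13] A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. In *ICML*, 2013.

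[14] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

[15] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

## Appendix A. Proof of Proposition 4

### A.1. Supporting Lemmas

If $h\ge0$ has a 1-Lipschitz gradient, then $0\le h(y-h'(y))\le h(y)-\frac12\|h'(y)\|^2$. Combining this with the quadratic upper bound on $h$ gives
$$\|h'(y)\|^2\le2h(y),\qquad h(x)\le2h(y)+\|x-y\|^2. \tag{3}$$

Set $k=\lfloor\kappa\rfloor$ and $\nu'=\min\{\nu,k+1\}$, so that $\nu'>\kappa$. The next lemma is a Remez-type extrapolation inequality.

**Lemma 9** *If $\phi:\mathbb R\to\mathbb R_+$ is convex and $\nu$-smooth, then for all $r>0$ and $\Lambda\ge1$,*
$$\phi(\Lambda r)\le C\big[\Lambda^q(\phi(0)+\phi(r))+(\Lambda r)^{\nu'}\big].$$

**Proof** Let $P(t)=\sum_{j\le k}b_j(t/r)^j$ be the Taylor polynomial of $\phi$ at 0, so $|\phi(t)-P(t)|\le2|t|^{\nu'}$. By convexity, $0\le\phi\le\phi(0)+\phi(r)$ on $[0,r]$. All norms on polynomials of degree at most $k$ are equivalent, and hence
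$$\sum_j|b_j|\le C\big(\phi(0)+\phi(r)+r^{\nu'}\big).$$
Non-negativity lets us cancel the odd terms:
$$\phi(\Lambda r)\le\phi(\Lambda r)+\phi(-\Lambda r)\le2\Lambda^q\sum_{j\text{ even}}|b_j|+4(\Lambda r)^{\nu'}.$$
The claim follows because $\Lambda^q\le\Lambda^{\nu'}$. □

### A.2. Proof of result

Assume $r>0$, and let $z$ be the projection of $x$ onto $\mathcal X^\star$. Let $R\in(0,1]$ be a small constant, chosen below.

Suppose first that $r\le R$. Put $\Lambda=R/r$ and $x'=z+\Lambda(x-z)$. Then $\operatorname{dist}(x',\mathcal X^\star)=R$, so $f(x')-f^\star\ge\lambda R^\kappa/\kappa$.

For (a), apply Lemma 9 to $f-f^\star$ on the line through $z$ and $x$:
$$\lambda R^\kappa/\kappa\le C\big[\Lambda^q(f(x)-f^\star)+R^{\nu'}\big]. \tag{4}$$

For (b), write $F=F(\cdot;S)$. We claim that
$$F(x')\le C\big[\Lambda^q(F(z)+F(Y))+R^{\nu'}\big]+\Lambda^2\|Y-x\|^2. \tag{5}$$
If $\|Y-x\|>r$, then (3) gives $F(x')\le2F(z)+R^2\le2F(z)+\Lambda^2\|Y-x\|^2$. Otherwise let $Y'=z+\Lambda(Y-z)$, so that $\|Y'-z\|\le2R$. By (3),
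$$F(x')\le2F(Y')+\Lambda^2\|Y-x\|^2,$$
and Lemma 9 on the line through $z$ and $Y$ bounds $F(Y')$. This proves (5).

Take expectations in (5). Since $\nu'>\kappa$, we can choose $R$ so that the terms $CR^{\nu'}$ in (4) and (5) are at most $\lambda R^\kappa/(2\kappa)$. Absorbing them and multiplying by $r^q$ gives (a), and also
$$r^q\le C\big(f^\star+\mathbb EF(Y)+r^{q-2}\,\mathbb E\|Y-x\|^2\big). \tag{6}$$

If $R<r\le3$, then (a) is immediate. So is (6), because (3) gives
$$\lambda r^\kappa/\kappa\le f(x)\le2\,\mathbb EF(Y)+\mathbb E\|Y-x\|^2. \tag{7}$$
Multiplying (6) by $\min\{\eta,r^{2-q}\}$ yields (b). □

## Appendix B. Proof of Theorem 6

### B.1. Supporting Lemmas

**Proof of Lemma 5** Write $F=F(\cdot;s)$, $g_j=F'(w_j)$, $a_j=j/2$ and $A_j=j(j+1)/4$. Then $y_j=w_j-(a_j^2/A_j)g_j$, and $a_j^2/A_j\le1$. Smoothness and then convexity give
$$
\begin{aligned}
A_jF(y_j)&\le A_jF(w_j)-\tfrac12a_j^2\|g_j\|^2\\
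&\le A_{j-1}F(y_{j-1})+a_jF(z)+a_j\langle g_j,v_{j-1}-z\rangle-\tfrac12a_j^2\|g_j\|^2.
\end{aligned}
$$
The last two terms equal $\frac12\|v_{j-1}-z\|^2-\frac12\|v_j-z\|^2$. Summing,
$$\|v_j-z\|^2\le\|x-z\|^2+2A_j\big(F(z)-F(y_j)\big).$$
The point $y_k$ is a convex combination of $v_1,\dots,v_k$, so $\|y_k-z\|^2\le\|x-z\|^2+2A_kF(z)$.

For three points with mean $\bar p$,
$$\|\bar p-z\|^2=\tfrac13\sum_i\|p_i-z\|^2-\tfrac19\sum_{i<j}\|p_i-p_j\|^2.$$
Apply this to $x,y_k,v_k$ and project onto $\mathcal X$:
$$\|x^+-z\|^2\le\|x-z\|^2+\tfrac43A_kF(z)-\tfrac23A_kF(y_k)-\tfrac19\|y_k-x\|^2.$$
Finally, $k^2/4\le A_k\le k^2/2$. □

**Lemma 10** *For $x\in\mathcal X$, let $r=\operatorname{dist}(x,\mathcal X^\star)$ and $\Delta(x)=\operatorname{dist}(x,\mathcal X^\star\cap\mathcal X)^2$. Then $r\le3$ and $r^2\le\Delta(x)\le16r^2$.*

**Proof** Take $z_0\in\mathcal X^\star$ with $\|z_0\|\le1$, which shows that $r\le3$. Let $z$ be the projection of $x$ onto $\mathcal X^\star$. The minimizer $(z+rz_0)/(1+r)$ has norm at most 2 and lies within $4r$ of $x$. □

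### B.2. Proof of result

**A scalar recursion.** Put $p=2/(\kappa-2)\le1$ and
$$h_\eta(u)=\min\{\eta u^{\kappa/2},u\}=u\min\{\eta u^{1/p},1\}.$$
Consider a call to REUSE with $\eta=k^2$. Apply Lemma 5 with $z$ the point of $\mathcal X^\star\cap\mathcal X$ nearest to $x$. Proposition 4(b) and Lemma 10 then give
$$\mathbb E[\Delta(x^+)\mid x]\le\Delta(x)-c\,h_\eta(\Delta(x))+2\eta f^\star.$$

Let $u=\mathbb E\Delta(x)$ and $u^+=\mathbb E\Delta(x^+)$. Because $h_\eta(t)/t$ is non-decreasing, for $u>0$ we have $h_\eta(t)\ge(t-u/2)\,h_\eta(u/2)/(u/2)$ for all $t\ge0$. Hence $\mathbb Eh_\eta(\Delta(x))\ge h_\eta(u/2)\ge2^{-\kappa/2}h_\eta(u)$. For a constant $\gamma\in(0,1/2]$, it follows that
$$u^+\le u-2\gamma h_\eta(u)+2\eta f^\star.$$

Define $\rho=(2f^\star/\gamma)^{2/\kappa}$ and $\ell_\eta=\max\{\rho,2\eta f^\star/\gamma\}$. If $u\ge\ell_\eta$, then $2\eta f^\star\le\gamma h_\eta(u)$. If $u<\ell_\eta$, then $u^+\le2\ell_\eta$. Therefore
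$$u^+\le\max\{2\ell_\eta,\ u-\gamma h_\eta(u)\}. \tag{8}$$
In particular, while $\eta$ is fixed, any upper bound on $u$ that is at least $2\ell_\eta$ persists. Choose $C_\star$ so that $(1-\gamma/4)^{C_\star}\le1/4$. The hypotheses ensure $b\ge C_\star$.

**Raising $k$.** We claim that each level up to and including $k=K$ begins with $u\le\max\{4\eta^{-p},2\ell_\eta\}$. This holds for $\eta=1$, since $\Delta(0)\le1$.

For $u\ge\eta^{-p}$ we have $h_\eta(u)=u$. By (8), $b$ steps therefore give $u\le\max\{\eta^{-p},2\ell_\eta\}$. The next level has parameter $4\eta$, and $\eta^{-p}\le4(4\eta)^{-p}$ and $\ell_\eta\le\ell_{4\eta}$. This proves the claim.

**The top level.** Here $\eta=K^2$. Suppose $u$ remains above $2\ell_\eta$ throughout. Then $u\le4\eta^{-p}$, so $h_\eta(u)\ge4^{-1/p}\eta u^{1+1/p}$. Using $(1-y)^{-1/p}\ge1+y/p$, each step increases $u^{-1/p}$ by at least $4^{-1/p}\gamma\eta/p$. In all cases, the level ends with
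$$u\le\max\{\epsilon,2\ell_\eta\},\qquad\epsilon:=4(\gamma mK^2/p)^{-p}.$$

**Lowering $k$.** Suppose level $\eta$ begins with $u\le\max\{\epsilon,2\ell_{4\eta}\}$. We show that it ends with $u\le\max\{\epsilon,2\ell_\eta\}$.

If $\ell_{4\eta}=\rho$, then $\ell_\eta=\rho$ and the bound persists. Otherwise $4\eta\rho^{\kappa/2}>\rho$, so $h_\eta(u)\ge u/4$ for all $u\ge\rho$. Since $\ell_{4\eta}\le4\ell_\eta$, the $b$ steps suffice by (8).

The last level has $\eta=1$. As $f^\star\le1$, the first loop ends with
$$u\lesssim(mK^2)^{-p}+(f^\star)^{2/\kappa}. \tag{9}$$

**The SGD epochs.** By convexity and (3), an SGD step of size $\alpha$ satisfies, for $z\in\mathcal X$,
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2+2\alpha F(z;S_t)-2\alpha(1-\alpha)F(x_t;S_t).$$
The average $\bar x$ of an epoch of length $N$ started at $x$ therefore obeys
$$(1-\alpha)\big(\mathbb E[f(\bar x)\mid x]-f^\star\big)\le f(z)-f^\star+\alpha f^\star+\frac{\|x-z\|^2}{2\alpha N}. \tag{10}$$

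Let $e_j$ be the expected excess loss after epoch $j$, and put $n'=\lceil n/J\rceil$. Taking $z=x$ in (10) and using $\sum_{i>j}\alpha_i\le\alpha_j\le1/2$ gives
$$e_J\le2(e_j+\alpha_jf^\star)\qquad(0\le j\le J).$$

Now take $z$ to be the nearest point of $\mathcal X^\star\cap\mathcal X$. This gives $e_0\le f^\star+2u/n$, with $u$ as in (9). For $j\ge1$, Lemma 10, growth, and the inequalities of Jensen and Young give
$$e_j\le2\alpha_jf^\star+\frac{Ce_{j-1}^{2/\kappa}}{\alpha_jn'}\le\frac{e_{j-1}}4+2\alpha_jf^\star+C(\alpha_jn')^{-\frac\kappa{\kappa-2}}.$$
Unrolling this recursion, we find for every $0\le j\le J$ that
$$e_J\lesssim\frac un+2^{-j}f^\star+\mathbf 1\{j\ge1\}\,(2^j/n')^{\frac\kappa{\kappa-2}}.$$

Put $\tau=(f^\star/n')^{\kappa/(2\kappa-2)}$. If $f^\star\le\tau$, take $j=0$. Otherwise take $j=\lceil\log_2(f^\star/\tau)\rceil$, which is at most $J$ because $f^\star/\tau\le n'$. In both cases $e_J\lesssim u/n+\tau$, and (9) completes the proof.

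When $K=1$, only the top level occurs, so $p\le1$ is not needed. Inequality (7) then replaces Proposition 4(b). It requires neither higher smoothness nor even $\kappa$. □

## Appendix C. Proof of Theorem 7

### C.1. Supporting Lemmas

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to 1 on $[0,4]$ and to 0 on $[5,\infty)$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=(\kappa-1)t^{\kappa-2}\chi(t)$. The function $\Psi(x)=\psi(\|x\|)$ is convex and equals $\|x\|^\kappa/\kappa$ on the ball of radius 4.

For even $\kappa$, the function $\Psi$ is infinitely differentiable. In $\mathbb R^2$, its derivatives of each order at least two are bounded. Every line in $\mathbb R^d$ lies in a plane through the origin, so a dimension-free multiple of $\Psi$ is $\nu$-smooth. By [11, Lemma 4], for $\|x\|,\|y\|\le4$,
$$D_\Psi(x,y):=\Psi(x)-\Psi(y)-\langle\Psi'(y),x-y\rangle\ge\frac{2^{2-\kappa}}\kappa\|x-y\|^\kappa. \tag{11}$$

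**Lemma 11** *Let $\mu=1/(6KT)$. There are a symmetric tridiagonal matrix $B$ of size $K+1$ and a unit vector $v$ such that*
$$\mu I\preceq B\preceq4I,\qquad Bv=v_1e_1,\qquad v_1^2=\dots=v_K^2\le\frac1{2T}.$$

**Proof** Put $a=(2T)^{-1/2}$ and $v\propto(a,\dots,a,1)$, and define
$$y^\top By=y_1^2+\sum_{j=1}^{K-1}(y_j-y_{j+1})^2+(y_K-ay_{K+1})^2.$$
All of these linear forms except the first vanish at $v$, so $Bv=v_1e_1$. The bound $B\preceq4I$ follows from $(s-t)^2\le2s^2+2t^2$.

Each of $y_1,\dots,y_K,ay_{K+1}$ is a signed sum of at most $K+1$ of the forms. Cauchy–Schwarz gives
$$\|y\|^2\le(K+2T)(K+1)\,y^\top By\le6KT\,y^\top By.\qquad\square$$

We give each sample its own tensor factor. Let $N=4n^2$ and $\mathcal I=\{1,\dots,K+1\}^N$, and identify $\mathbb R^{\mathcal I}$ with $(\mathbb R^{K+1})^{\otimes N}$. Let $B_i$ act as $B$ on factor $i$ and as the identity on the other factors. Set
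$$r=\mu^{1/(\kappa-2)},\qquad\theta=r\,v^{\otimes N}.$$
For a vector $k=(k_1,\dots,k_N)$ of non-negative counts, define
$$V_k=\{y\in\mathbb R^{\mathcal I}:\ y_\omega=0\text{ whenever }\omega_i>k_i\text{ for all }i\}.$$
These subspaces increase with $k$.

**Lemma 12** *We have $B_iV_k\subseteq V_{k+e_i}$ and $B_i\theta\in V_{k+e_i}$. If $\max_ik_i\le K$ and $\sum_ik_i\le T$, then $\operatorname{dist}(\theta,V_k)^2\ge r^2/2$.*

**Proof** The operator $B_i$ changes only the index $\omega_i$, and by at most one. The vector $B_i\theta$ is supported on $\{\omega_i=1\}$. Finally,
$$\operatorname{dist}(\theta,V_k)^2=r^2\prod_i(1-k_iv_1^2)\ge r^2(1-Tv_1^2)\ge r^2/2.\qquad\square$$

### C.2. Proof of result

**The instance.** Count the output as one more value query, and let $Q$ bound the total number of queries. Put $M=16Q|\mathcal I|$. We work in the space of $\mathcal I\times M$ matrices with the Frobenius norm, which has dimension $d=M|\mathcal I|$. Fix a unit vector $\xi\in\mathbb R^M$ and let $\Theta=\theta\xi^\top$. Define
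$$G_0(X)=\tfrac12\|X-\Theta\|^2,$$
$$G_i(X)=\tfrac12\big\langle X-\Theta,(B_i-\mu I)(X-\Theta)\big\rangle+D_\Psi(X,\Theta)\qquad(1\le i\le N).$$

Let $S=0$ with probability $1/(8n)$, and otherwise let $S$ be uniform on $\{1,\dots,N\}$. For an isometry $U$ from the matrix space onto $\mathbb R^d$, set $F(x;i)=c_0G_i(U^{-1}x)$. Choose $c_0=c_0(\kappa,\nu)$ so that these losses are $\nu$-smooth.

The losses are convex and non-negative, and they vanish at $U\Theta$, which has norm $r\le1$. Growth follows from (11). Since $\Psi'(\Theta)=r^{\kappa-2}\Theta=\mu\Theta$, for $i\ge1$ we have
$$G_i'(X)=B_iX-B_i\Theta+\big(\Psi'(X)-\mu X\big). \tag{12}$$
The term in parentheses is a scalar multiple of $X$.

**Sampling $U$ during the run.** Let $Z_1,\dots,Z_Q$ be independent standard Gaussian matrices. We maintain $U$ as an isometry from a subspace $\mathcal L$ of matrices onto a subspace $\mathcal A\subset\mathbb R^d$, both initially zero. We extend it in two situations.

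- If a query $x$ lies outside $\mathcal A$, take the next unused $Z_j$. Map its normalized component orthogonal to $\mathcal L$ to the normalized component of $x$ orthogonal to $\mathcal A$. This determines $X=U^{-1}x$, and hence the loss value.
- If a requested gradient $G_i'(X)$ lies outside $\mathcal L$, map its normalized component orthogonal to $\mathcal L$ to a fresh uniform unit vector in $\mathcal A^\perp$. This determines the gradient returned to the method.

At the end, extend $U$ by a uniformly random isometry $\mathcal L^\perp\to\mathcal A^\perp$. There is always room for these extensions, because $d>2Q$.

Under a uniformly random isometry, the image or preimage of a given unit vector is uniform. Conditionally on that pair, the isometry is uniform between the remaining complements. By induction on the extensions, our procedure has the same law as running the method with a uniform $U$ drawn independently of the samples and the method's randomness. At all times, $\mathcal L$ is spanned by the matrices $Z_j$ used so far and the gradients $G_i'(X)$ requested so far.

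**Three likely events.** Each of the following fails with probability at most $1/8$.

1. Index 0 is never drawn.
2. No index in $\{1,\dots,N\}$ is drawn twice.
3. The span $W\subset\mathbb R^M$ of all rows of $Z_1,\dots,Z_Q$ satisfies $\|\Pi_W\xi\|^2\le1/2$.

The first two are union bounds. For the third, $W$ is a uniformly random subspace of dimension $M/16$, so $\mathbb E\|\Pi_W\xi\|^2=1/16$ and Markov's inequality applies.

Assume all three events hold, and let $w$ be the normalized projection of $\xi$ onto $W^\perp$. Then $Z_jw=0$ for all $j$, and $\langle\xi,w\rangle^2\ge1/2$.

**The invariant.** Let $k_i$ count the gradients of $G_i$ requested so far. We claim that
$$Xw\in V_k\qquad\text{for all }X\in\mathcal L.$$
Adding some $Z_j$ to $\mathcal L$ preserves this. If the method requests $G_i'(X)$, then by (12) the vector $G_i'(X)w$ is a linear combination of $B_i(Xw)$, $B_i\theta$ and $Xw$. By Lemma 12, it lies in $V_{k+e_i}$. This proves the claim.

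The sampled indices are distinct, so the final counts satisfy $k_i\le K$ and $\sum_ik_i\le T$. For $\hat X=U^{-1}\hat x$, Lemma 12 gives
$$\|\hat X-\Theta\|\ge\|\hat Xw-\langle\xi,w\rangle\theta\|\ge|\langle\xi,w\rangle|\operatorname{dist}(\theta,V_k)\ge r/2.$$
The contribution of $G_0$ alone now yields
$$f(\hat x)\ge\frac{c_0r^2}{64n}=\frac{c_0}{64n}(6KT)^{-\frac2{\kappa-2}}.$$
This holds with probability at least $5/8$ when $U$ is random, and hence for some fixed $U$. □

## Appendix D. Proofs of Theorems 3 and 8

Both proofs use two distributions $P_\pm$ on one-dimensional losses, with minimizers $\pm r$. With probability $1-\pi$, where $\pi=1/(2n)$, they produce the same *common* loss. Otherwise they produce a *rare* loss that depends on the sign.

All $n$ samples are common with probability at least $1/2$, and on this event the estimator has the same law under both distributions. For one of the signs, therefore, $\pm\hat x\le0$ with probability at least $1/4$. By convexity, the error is then at least $f_\pm(0)-f^\star$.

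We multiply all losses by a constant $c_0(\kappa,\nu)\le1$ to make them $\nu$-smooth, and suppress this factor below. The functions $\psi$ and $\Psi$ are those of Appendix C.1.

### D.1. Proof of Theorem 3

Let $r=n^{-1/(\kappa-2)}$. The common loss is $\psi((|x|-r)_+)$ and the rare loss is $\frac12(x\mp r)^2$. Both vanish at $\pm r$.

Near zero, $\psi(t_+)=t_+^\kappa/\kappa$. Its derivative of order $k=\lceil\kappa\rceil-1$ is a multiple of $t_+^{\kappa-k}$, which is Hölder of order $\kappa-k$. A fixed multiple of the common loss is therefore $\nu$-smooth for $\nu\le\kappa$.

To check growth, let $t=|x\mp r|\le3$. If $t\le4r$, then
$$f_\pm(x)\ge\frac{t^2}{4n}=\frac{r^{\kappa-2}t^2}4\ge4^{1-\kappa}t^\kappa.$$
If $t>4r$, then $t/2\le|x|-r\le t$, so $f_\pm(x)\ge(t/2)^\kappa/(2\kappa)$. Finally, $f_\pm(0)=r^2/(4n)=\frac14n^{-\kappa/(\kappa-2)}$. □

### D.2. Proof of Theorem 8

Put $r_1=\varphi^{1/\kappa}$, $r_2=(\varphi/n)^{1/(2\kappa-2)}$ and $r=\frac12\min\{r_1,r_2\}$. The common loss is $\Psi(x)$. The rare loss is $\frac12(x\mp\zeta)^2$, where $\zeta=r+(1-\pi)r^{\kappa-1}/\pi$. Then $f_\pm'(\pm r)=0$, and
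$$f^\star\le r^\kappa+nr^{2\kappa-2}\le\varphi,\qquad f_\pm(x)-f^\star=(1-\pi)D_\Psi(x,\pm r)+\frac\pi2(x\mp r)^2.$$
By (11), growth holds and $f_\pm(0)-f^\star\gtrsim r^\kappa+r^2/n$.

The two terms in the theorem are $r_1^2/n$ and $r_2^\kappa$, and they satisfy $r_1^2/n=r_2^\kappa(r_2/r_1)^{\kappa-2}$. If $r_1\le r_2$, the first is the larger, and it is of order $r^2/n$. Otherwise the second is the larger, and it is of order $r^\kappa$. □
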